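\documentclass[natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}
\begin{document}

\title{A short proof of the stability condition for an unreliable $M/G/1$ retrial queue with two-way communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability of an unreliable $M/G/1$ retrial queue}
\maketitle

\begin{abstract}
A call center can be dimensioned only once it is known how much traffic its operator sustains. We consider the $M/G/1$ retrial queue with outgoing calls and active server failures, where retrial times, delays before outgoing calls and server lifetimes are exponential, service and repair times have finite means, and interrupted calls are resumed. Senthil Kumar, Dadlani and Kim showed by two mean drift criteria that this queue is stable exactly when the incoming load, repairs included, is below one. We give a proof that needs neither criterion and treats both directions at once. For every load, the invariant measure of the embedded chain is read off from an explicit power series with non-negative coefficients, and its mass is finite exactly when the geometric series of the load converges. In the stable case, the same power series gives the joint distribution of the server state and the orbit size without supplementary variables.
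\keywords{Retrial queue \and Two-way communication \and Server breakdown \and Stability condition \and Invariant measure}
\subclass{60K25 \and 60J10}
\end{abstract}

\section{Introduction}
\label{section1}
In a blended call center, operators answer customers and use their spare time to place calls of their own \citep{Bhulai2003}. A customer who cannot get through joins an \emph{orbit} and dials again later. Outgoing calls and equipment failures both block customers, so the first question about such a system is whether the orbit remains under control.

For the $M/G/1$ retrial queue with \emph{two-way communication}, this question was answered by \cite{Artalejo2013}. Failures in a queue with incoming calls only were studied by \cite{Wang2001}. The two features were combined by \cite{Kumar2015}, whose stability theorem is our subject. Their proof computes the mean drift of an embedded chain. It obtains sufficiency from the criterion of \cite{Foster1953}, in the form due to \cite{Pakes1969}, and necessity from a separate non-ergodicity theorem \citep{Kaplan1979,Sennott1983}. The stationary distribution is then found by a further calculation with supplementary variables. Other methods reach more general models with more theory. \cite{Grishechkin1992} treated retrial queues as branching processes with immigration, and \cite{Morozov2017} developed a regenerative stability analysis. A shorter regenerative proof of sufficiency, which allows outgoing calls and rests on a work balance and limit theorems of renewal theory, was given by \cite{Morozov2022}.

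The ingredients of our argument are classical. The exponential of an integral has described the stationary $M/G/1$ retrial queue since \cite{Keilson1968}; see \cite{Falin1997} and, for outgoing calls, \cite{Artalejo2013}. Invariant measures of Markov branching processes with immigration have the same form \citep{Yang1972}. Deducing necessity from a generating function is also a familiar device (see, e.g., \cite{Dimitriou2022}). The calculation closest to ours is that of \cite{Liu2018}, who assume stability and expand the integrand in a geometric series to study tail probabilities. For the ordinary $M/G/1$ queue, that expansion goes back to \cite{Benes1957}.

The aim of this note is to show that the expansion, when made \emph{before} stability is known, is itself a proof of the stability theorem. Its terms are non-negative at every load, so it always defines a measure, and one need only add up its mass. This replaces both drift criteria, and the critical load needs no separate attention. The only result on Markov chains used in the proof is that an irreducible chain is positive recurrent if and only if it has a stationary distribution \citep[Theorem~1.7.7]{Norris1997}. The theorem and the formulas are known; our contribution is this route to them.

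Sect.~\ref{section2} describes the model. Sect.~\ref{section3} proves the stability theorem and then derives the steady-state distribution. Performance and reliability measures follow in Sect.~\ref{section4}, an example in Sect.~\ref{section5}, and closing remarks in Sect.~\ref{section6}.

\section{System model formulation}
\label{section2}
Incoming calls arrive in a Poisson stream of rate $\lambda>0$. A call that finds the server idle is served at once. Any other call joins the orbit, from which it retries at rate $\nu>0$ until it finds the server idle. An idle server starts an outgoing call at rate $\alpha\geq0$. We use the index $i=1$ for incoming and $i=2$ for outgoing calls. While working on a call of type $i$, the server fails at rate $\beta_i\geq0$. It is then repaired and resumes the call where it stopped. Service times are positive. The service and repair times of type $i$ have Laplace--Stieltjes transforms $\tilde S_i$ and $\tilde R_i$, and $k$th moments $\mu_{i,k}$ and $\gamma_{i,k}$. The means $\mu_{i,1}$ and $\gamma_{i,1}$ are finite, and all the underlying random times are independent.

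Let $N(t)$ be the orbit size. The server state $C(t)$ is $0$ when the server is idle, $i$ when it is working on a call of type $i$, and $i+2$ when it is under repair during such a call.

Following \cite{Gaver1962}, let $B_i$ be the time for which a call of type $i$ holds the server, repairs included, and let $A_i$ be the number of arrivals in that time. Each unit of work brings on average $\beta_i$ repairs, so
\begin{equation}
b_i=E[B_i]=\mu_{i,1}(1+\beta_i\gamma_{i,1}),\qquad E[A_i]=\lambda b_i .
\label{eq1}
\end{equation}
We put $\sigma_1=\lambda b_1>0$ and $\sigma_2=\alpha b_2$. The probability generating function (pgf) of $A_i$ and the series of its tail probabilities are
\begin{equation}
\delta_i(z)=E[z^{A_i}],\qquad
a_i(z)=\sum_{n\geq0}\Pr[A_i>n]\,z^n=\frac{1-\delta_i(z)}{1-z}.
\label{eq2}
\end{equation}
Thus $a_i(1)=\lambda b_i$. Since $A_1$ is a mixture of Poisson variables with positive means, it takes every value in $\mathbb Z_+$ with positive probability. In particular, $a_1(0)<1$.

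Let $L_n$ be the orbit size just after the $n$th service completion. Given $L_n=k$, the server stays idle for an exponential time of rate
\[
q_k=\lambda+k\nu+\alpha .
\]
It is then taken by a new call, a retrying call or an outgoing call, with probabilities proportional to the three terms. Hence $\{L_n\}$ is a Markov chain with
\begin{equation}
q_k\,E[z^{L_{n+1}}\mid L_n=k]=(\lambda z^k+k\nu z^{k-1})\,\delta_1(z)+\alpha z^k\delta_2(z).
\label{eq3}
\end{equation}
It can stay put or move to either neighbor in $\mathbb Z_+$, so it is irreducible and aperiodic. As in \cite{Kumar2015}, the system is called \emph{stable} if $\{L_n\}$ is ergodic, that is, if it has a stationary distribution.

\section{Steady-state distribution}
\label{section3}
We work with formal power series, so no convergence is assumed. For $f=\sum_n f_nz^n$ with $f_n\geq0$, we write $f(1)=\sum_n f_n$ and $\int_0^1f=\sum_n f_n/(n+1)$, allowing the value $\infty$. Non-negative terms may be rearranged freely, so evaluation at $1$ commutes with sums, products and the exponential series.

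\begin{theorem}
\label{thm1}
The system of Sect.~\ref{section2} is stable if and only if $\sigma_1=\lambda\mu_{1,1}(1+\beta_1\gamma_{1,1})<1$.
\end{theorem}

\begin{proof}
Write a measure on $\mathbb Z_+$ as $\pi_k=q_kp_k$, and put $p=\sum_kp_kz^k$. By (\ref{eq3}), $\pi$ is invariant for $\{L_n\}$ exactly when
\[
(\lambda+\alpha)p+\nu zp'=(\lambda p+\nu p')\,\delta_1+\alpha p\,\delta_2 .
\]
Substituting $\delta_i=1-(1-z)a_i$ and cancelling $1-z$ gives the equivalent equation
\begin{equation}
\nu p'=(\lambda p+\nu p')\,a_1+\alpha p\,a_2 .
\label{eq4}
\end{equation}
Since $a_1(0)<1$, the series $\sum_n a_1^n$ converges near $z=0$ and is the inverse of $1-a_1$. So (\ref{eq4}) says that $p'=gp$, where
\begin{equation}
g=\frac{\lambda a_1+\alpha a_2}{\nu}\,\bigl(1+a_1+a_1^2+\cdots\bigr).
\label{eq5}
\end{equation}
The solutions are the constant multiples of $p=\exp\int_0^zg$. The coefficients of $g$ are non-negative, and hence so are those of this $p$. Thus, whatever the load, the chain has a non-zero invariant measure, unique up to a factor, and its mass is
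\begin{equation}
\sum_k\pi_k=(\lambda+\alpha)p(1)+\nu p'(1)=\bigl(\lambda+\alpha+\nu g(1)\bigr)\exp\int_0^1g .
\label{eq6}
\end{equation}
As $0\leq\int_0^1g\leq g(1)$, a stationary distribution exists if and only if
\[
g(1)=\frac{\lambda(\sigma_1+\sigma_2)}{\nu}\,\bigl(1+\sigma_1+\sigma_1^2+\cdots\bigr)
\]
is finite, that is, if and only if $\sigma_1<1$. \qed
\end{proof}

The same condition governs the system in continuous time. Start with an empty, idle system. Let $T$ be the number of steps until $\{L_n\}$ returns to $0$, and let $\tau$ be their total duration, which is a regeneration cycle of $(C(t),N(t))$. A step from state $k$ has mean duration
\[
m_k=\frac{1+(\lambda+k\nu)b_1+\alpha b_2}{q_k},\qquad
\frac{\lambda b_1}{\lambda+\alpha}\leq m_k\leq\frac1\lambda+b_1+b_2 .
\]
By the Markov property, $E[\tau]=E[\sum_{n<T}m_{L_n}]$. So $E[\tau]$ is finite exactly when $E[T]$ is, that is, exactly when $\sigma_1<1$.

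The series $p$ also determines the steady state. The number of arrivals during the first $x$ units of work on a call of type $i$, and during the repairs that interrupt this work, is compound Poisson with pgf $e^{-xh_i(z)}$, where
\[
h_i(z)=\lambda-\lambda z+\beta_i\bigl[1-\tilde R_i(\lambda-\lambda z)\bigr].
\]
In particular, $\delta_i=\tilde S_i(h_i)$. For $\sigma_1<1$ and $0\leq z<1$, (\ref{eq2}) and (\ref{eq5}) give
\begin{equation}
g=\frac{\lambda(1-\delta_1)+\alpha(1-\delta_2)}{\nu(\delta_1-z)},\qquad
w_1:=\lambda+\nu g=\frac{\lambda+\alpha a_2}{1-a_1}.
\label{eq7}
\end{equation}
We also put $w_2=\alpha$.

\begin{corollary}
\label{cor1}
If $\sigma_1<1$, then $(C(t),N(t))$ has a limiting distribution. For $0\leq z<1$ and $i\in\{1,2\}$, its partial pgfs $P_j(z)=E[z^N;\,C=j]$ are
\begin{align}
P_0(z)&=\frac{1-\sigma_1}{1+\sigma_2}\exp\Bigl(-\int_z^1g(u)\,du\Bigr),\label{eq8}\\
P_i(z)&=w_i\,\frac{1-\delta_i}{h_i}\,P_0(z),\qquad
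P_{i+2}(z)=\frac{\beta_i[1-\tilde R_i(\lambda-\lambda z)]}{\lambda-\lambda z}\,P_i(z).\label{eq9}
\end{align}
The orbit size and the number of calls in the system, counting a call of either type at the server, have the pgfs
\begin{equation}
P(z)=\Bigl(1+\frac{\nu g}{\lambda}\Bigr)P_0(z),\qquad
R(z)=\Bigl(1+\frac{\nu zg}{\lambda}\Bigr)P_0(z).
\label{eq10}
\end{equation}
\end{corollary}

\begin{proof}
The cycle $\tau$ has finite mean, and it is non-lattice because it begins with an independent exponential idle time. By the limit theorem for regenerative processes \citep[Theorem~VI.1.2]{Asmussen2003}, the limiting probability of a state exists and is proportional to the mean time spent in that state per cycle. The mean number of steps per cycle that start from $k$ is $\pi_k/\pi_0$ \citep[Theorems~1.7.5 and~1.7.6]{Norris1997}. It therefore suffices to integrate $z^{N(t)}$ over one step, giving its initial state the weight $\pi_k=q_kp_k$.

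The idle period has mean $1/q_k$, so it contributes $p(z)$, and $P_0=cp$ for a constant $c$. At the start of an incoming service the orbit has generating function $\lambda p+\nu p'=w_1p$. At the start of an outgoing service it has generating function $\alpha p=w_2p$. The later arrivals multiply $w_ip$ by
\[
E\int_0^{B_i}e^{-\lambda(1-z)t}\,dt=\frac{1-\delta_i}{\lambda-\lambda z}=\frac{a_i}{\lambda}
\]
when we integrate over the whole holding time. When we integrate over the working time $S_i$ alone, the factor is $E\int_0^{S_i}e^{-xh_i}\,dx=(1-\delta_i)/h_i$. The latter gives $P_i$, and the difference of the two gives $P_{i+2}$.

By (\ref{eq4}), $w_1a_1+w_2a_2=\nu g$. Hence $P_1+\dots+P_4=\nu gP_0/\lambda$, which proves (\ref{eq10}). Finally, $P(1)=1$ and $1+\nu g(1)/\lambda=(1+\sigma_2)/(1-\sigma_1)$ determine $c$. \qed
\end{proof}

Formulas (\ref{eq8})--(\ref{eq10}) agree with Eqs.~(18)--(23) and the first line of Eq.~(24) in \cite{Kumar2015}. In the second line of their Eq.~(24), the term $\alpha[1-\delta_2(z)]$ should carry a factor $z$.

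\section{Performance and reliability analysis}
\label{section4}
We assume $\sigma_1<1$ in this section and recover the main measures of \cite{Kumar2015} from Corollary~\ref{cor1}.

\subsection{Expected orbit size}
Suppose also that the service and repair times have finite second moments. Conditioning on the service time gives $E[B_i^2]=\beta_i\mu_{i,1}\gamma_{i,2}+(1+\beta_i\gamma_{i,1})^2\mu_{i,2}$, and $a_i'(1)=\lambda^2E[B_i^2]/2$. By (\ref{eq7}) and (\ref{eq10}), $\lambda P=(\lambda+\alpha a_2)P_0/(1-a_1)$. Its logarithmic derivative at $z=1$ is
\begin{equation}
E[N]=\frac{\lambda\alpha E[B_2^2]}{2(1+\sigma_2)}+\frac{\lambda^2E[B_1^2]}{2(1-\sigma_1)}+\frac{\lambda(\sigma_1+\sigma_2)}{\nu(1-\sigma_1)} .
\label{eq11}
\end{equation}

\subsection{Server availability and failure frequency}
As $z\uparrow1$, we have $(1-\delta_i)/h_i\to\mu_{i,1}$ and $w_1P_0\to\lambda$. So $P_1(1)=\lambda\mu_{1,1}$ and $P_2(1)=\alpha\mu_{2,1}P_0(1)$. The availability $P_a=P_0(1)+P_1(1)+P_2(1)$ and the failure frequency $P_f=\beta_1P_1(1)+\beta_2P_2(1)$ are therefore
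\begin{equation}
P_a=\lambda\mu_{1,1}+(1+\alpha\mu_{2,1})\frac{1-\sigma_1}{1+\sigma_2},\qquad
P_f=\lambda\beta_1\mu_{1,1}+\alpha\beta_2\mu_{2,1}\frac{1-\sigma_1}{1+\sigma_2}.
\label{eq12}
\end{equation}

\section{Example and discussion}
\label{section5}
Suppose that the server never fails and that both types of call have the same exponential service time distribution. Then $a_1=a_2=\sigma_1/(1+\sigma_1-\sigma_1z)$. With $\kappa=(\lambda+\alpha)/\nu$, the proof of Theorem~\ref{thm1} produces
\[
g=\frac{\kappa\sigma_1}{1-\sigma_1z},\qquad
p=(1-\sigma_1z)^{-\kappa},\qquad
\pi_k=(\lambda+\alpha)\binom{k+\kappa}{k}\sigma_1^k .
\]
This measure is positive and invariant for every $\sigma_1>0$. Its mass is $(\lambda+\alpha)(1-\sigma_1)^{-\kappa-1}$ when $\sigma_1<1$, and infinite otherwise.

The example shows why we integrate from $0$ in the proof. The usual expression (\ref{eq8}) is normalized at $z=1$, which presupposes that the integral up to $1$ makes sense. Here it does not when $\sigma_1\geq1$, because $g$ has a pole at $1/\sigma_1$. The expansion at the origin is available at every load.

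The general formula (\ref{eq5}) also explains the form of the stability condition. The retrial rate and the outgoing calls enter only through the factor in front of the geometric series, so they cannot affect its convergence. That factor must still be finite at $z=1$. If $\alpha>0$ and $b_2=\infty$, then (\ref{eq6}) shows that the system is unstable at every load. The assumption $b_2<\infty$, which is implicit in \cite{Kumar2015}, is thus needed.

\section{Conclusion}
\label{section6}
For the unreliable $M/G/1$ retrial queue of Sect.~\ref{section2}, both directions of the stability theorem follow from adding up one explicit invariant measure. The same measure gives the steady-state distribution. The argument uses the fact that the total retrial rate is proportional to the orbit size, which makes the balance equations a scalar differential equation of first order. It would be interesting to know whether a positive expansion of this kind exists for several servers or several classes of retrying calls.

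\end{document}
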